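# What a Query Window Buys: Tight Reductions from Statistical Adversarial Detection to Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

*Statistical adversarial detection* (SAD) compares a window of $m$ queries with $n$ clean reference examples and raises one alarm for the whole window. Tramèr proved that detecting single adversarial examples is as hard as classifying them, but his argument does not cover such tests. We determine how much SAD can gain. Every SAD method that withstands adaptive attacks of radius $\epsilon$ yields a classifier that is robust at radius $\epsilon/2$, with essentially the same error, learned from $O(nmd)$ images of $d$ pixels. This rate is optimal: there are tasks on which a permutation test is nearly perfect, while every robust learner needs $\Omega(nmd)$ images to noticeably beat guessing. The gain depends on secrecy. It drops to $\Theta(nmd/L)$ if the attacker learns $L$ bits about the reference set, for $L$ up to a constant fraction of $\min(n,m)$, and to $\Theta(n+m)$ if the attacker sees that set. We also show that, against attackers who may send decoy queries, efficient SAD is equivalent to efficient per-example detection.

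## 1 Introduction

Detecting *adversarial examples* (AEs) looks easier than classifying them correctly. Tramèr [1] showed that, computation aside, it is not. A per-example detector for attacks of radius $\epsilon$ gives a classifier that is equally robust at radius $\epsilon/2$, with no further data.

*Statistical adversarial detection* (SAD) asks for less [2, 3, 4]. It runs a two-sample test between a reference set of *clean examples* (CEs) and a window of queries, and it need not say which queries are AEs. Zhou et al. [4] contrast this explicitly with Tramèr's barrier. They prove that their tests control false alarms and are consistent against fixed alternatives that change their statistics. They also report that larger windows restore power against adaptive attacks. This leaves a basic question open: *against attackers who adapt to the test, can SAD achieve anything that robust classification and per-example detection cannot?*

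We answer this for all two-sample tests. A window does not lower the achievable error, but it can save a great deal of data. The table gives the number of examples that a robust learner needs to match SAD, in the worst case over tasks and tests, at constant accuracy.

| Attacker's access to the reference set | Examples needed to match SAD |
|---|---|
| None | $\Theta(nmd)$ |
| $L$ bits, $1\le L\le c\min(n,m)$ | $\Theta(nmd/L)$ |
| Full | $\Theta(n+m)$ |

Here $c>0$ is a constant. In the middle row, the error is matched up to a factor of two.

Our contributions are: (1) We extend Tramèr's barrier to every SAD method, assuming only security against attackers who perturb queries independently and never see the reference set. (2) We prove matching upper and lower bounds for each row of the table. In particular, SAD can provably beat white-box per-example detection. (3) We show that efficient SAD and efficient per-example detection are equivalent when decoy queries are allowed, and that one-way functions separate them otherwise. Appendix A discusses limitations, and Appendix B discusses related works.

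## 2 Statistical Adversarial Detection under Adaptive Attacks

### 2.1 Measuring the Errors That Escape a Test

**Robust Classification.** Let $\mathcal X$ be a finite metric space and $\mathcal C$ a finite label set. Put $\mathcal Z=\mathcal X\times\mathcal C$ and $h=\ln|\mathcal Z|$. For 8-bit images with $d$ pixels and $|\mathcal C|\le|\mathcal X|$, we have $h=\Theta(d)$. Data follow a distribution $D$ on $\mathcal Z$ with input marginal $P$. The robust risk of a classifier $g$ at radius $\epsilon/2$ is
$$\mathrm{Rob}(g;D)=\Pr_{(x,c)\sim D}\big[\exists \tilde x:\ \mathrm{dist}(x,\tilde x)\le\epsilon/2,\ g(\tilde x)\ne c\big].$$

**SAD Problem Setup.** The defender has a classifier $f$, a reference set $X\sim P^n$, and a test that accepts a window $Y\in\mathcal X^m$ with probability $\varphi(X,Y)$. The test has *level* $\alpha$ if $\mathbb E\varphi\ge1-\alpha$ whenever its $n+m$ inputs are i.i.d. from a common distribution, whichever that is. Permutation tests, including those of [4], have this property.

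**Adaptive Attackers.** Examples $z_j=(x_j,c_j)\sim D$, $j\le m$, are drawn independently of each other and of $X$. The attacker submits $y_j$ with $\mathrm{dist}(x_j,y_j)\le\epsilon$. It knows $f$, $\varphi$ and $D$, and may use randomness. We consider three types.

- An *independent* attacker applies one Markov kernel to each $z_j$. Then $Y\sim Q^m$ for some $Q$, which is the model of [4]. It includes mixtures of CEs and AEs.
- An *$L$-bit* attacker sees the whole window. It then chooses a function of $X$ with an $L$-bit output and learns its value. Probing the alarm $L$ times is a special case.
- A *full* attacker sees the whole window and $X$.

**Undetected Error.** Let $\mathrm{Err}$ be the fraction of indices $j$ with $f(y_j)\ne c_j$. For each type of attacker, define
$$u(D)=\sup_{\text{attackers}}\mathbb E\big[\varphi(X,Y)\cdot\mathrm{Err}\big].$$
The three values satisfy $u_{\rm ind}\le u_L\le u_{\rm full}$. The sum $\alpha+u$ charges the defender for false alarms and for mistakes in accepted windows.

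### 2.2 SAD Needs a Different Reduction

Tramèr's classifier searches near its input for a point that the detector accepts. A window test offers no such set of points, since it may tolerate any single query. Moreover, when $X$ is secret, accepted adversarial windows may exist even though the attacker cannot identify them. We therefore argue from the other side, and turn a failure of robust learning into an attack that every test misses.

## 3 Distribution-Preserving Attacks

**Swapping Conflicting Examples.** Say that $(x,c)$ and $(x',c')$ *conflict* if $f(x)=c\ne c'=f(x')$ and $\mathrm{dist}(x,x')\le\epsilon$. The following lemma is a matching argument in the spirit of [5, 6].

**Lemma 1.** *For every distribution $\mu$ on $\mathcal Z$, there are a kernel $M_\mu$ on $\mathcal Z$ and a classifier $g_\mu$ with the following properties. The kernel either fixes an example or moves it to a conflicting one. If $z=(x,c)\sim\mu$ and $z'=(x',c')\sim M_\mu(z,\cdot)$, then $(z,z')$ and $(z',z)$ have the same law, and*
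$$\mathrm{Rob}(g_\mu;\mu)\le\Pr[f(x')\ne c].$$

With $\mu=D$, this is an attack with $Q=P$. It gains nothing when the classes are well separated, however hard they are to learn. We will instead take $\mu$ to be a learner's *belief* about $D$.

**Attacking a Belief.** Fix a finitely supported prior $\pi$. Draw $D\sim\pi$, and then draw i.i.d. examples from $D$. Let $\mu_S$ be the conditional law of a new example given a sample $S$. The attack $M_{\mu_S}$ can change $D$ completely, but a test notices only if its inputs reveal something that $S$ did not. The next lemma is a form of correlation rounding [7, 8].

**Lemma 2.** *For every $\Delta>0$, there is $t\le(n+m)h/\Delta$ with the following property. Let $S$ be the first $t$ examples. For every split of the next $n+m$ examples into parts $U$ and $V$,*
$$I(U;V\mid S)\ \le\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(U\mid S,V)\,\big\|\,\mu_S^{|U|}\big)\ \le\ |U|\,\Delta .$$

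## 4 Making a Secret Reference Count

We now describe the tasks behind our lower bounds. They use Freivalds' randomized check of matrix products [9].

**Protected and Fragile Pixels.** Let $\mathcal X=\{0,\dots,255\}^d$ with the $\ell_\infty$ metric, and let $2\le\epsilon\le127$. This includes the usual budget of $8/255$. A *protected* pixel stores a bit as $0$ or $255$ and is read by thresholding at $128$, so no attack changes the bit. A *fragile* pixel stores a bit as $0$ or $1$ and is read by thresholding at $1$. Unused pixels are zero.

**The Task.** Fix matrices $H_1,\dots,H_K\in\mathbb F_2^{\ell\times\ell}$. To sample from $D_H$, draw a *bucket* $b\in[K]$ and vectors $a,v\in\mathbb F_2^\ell$, uniformly and independently. Store
$$(b,\ a,\ v,\ v'=H_b^\top v)\ \text{ in protected pixels},\qquad w=H_ba\ \text{ in fragile pixels}.$$
The label is the first bit of $w$, and $f$ reads that bit. This uses $\lceil\log_2K\rceil+4\ell$ pixels.

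**Checks.** Example $i$ *refutes* example $j$ if they share a bucket and
$$v_i^\top w_j\ne (v_i')^\top a_j .$$
A CE is never refuted, even by an attacked example. An example with an altered $w$ is refuted with probability $1/2$ by a fresh CE from its bucket. So a few collisions among the $nm$ reference–query pairs expose an attack, whereas a robust classifier needs order $\ell$ examples from most buckets.

## 5 Theoretical Analysis

Full proofs are in Appendix C. We first reduce robust classification to SAD.

**Theorem 3.** *Fix a classifier $f$, a level-$\alpha$ test $\varphi$, and $\delta\in(0,1)$. In each case below, there is a randomized learner that takes $N$ labeled examples and outputs $g$ satisfying the stated bound for **every** distribution $D$.*

*(a) With $N=\lceil4nmh/\delta^2\rceil$,*
$$\mathbb E\,\mathrm{Rob}(g;D)\le\alpha+u_{\rm ind}(D)+\delta .$$

*(b) If $20/\delta\le L\le\min(n,m)$, then with $N=\lceil32nmh/(\delta L)\rceil$,*
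$$\mathbb E\,\mathrm{Rob}(g;D)\le2\alpha+2u_L(D)+\delta .$$

*(c) With $N=n+m-1$,*
$$\mathbb E\,\mathrm{Rob}(g;D)\le\alpha+u_{\rm full}(D).$$

For $L<20/\delta$, part (a) already gives the rate in (b), up to a factor depending on $\delta$. In terms of test power, the error is preserved even if the test is only slightly better than chance.

**Corollary 4.** *Fix $f$, a level-$\alpha$ test $\varphi$, and $\gamma,\delta\in(0,1)$. There is a learner using $O(nmh\,\gamma^{-4}\delta^{-2}\log^2(3/\delta))$ examples with the following guarantee. Suppose that, under $D$, every independent attack with $\mathbb E\,\mathrm{Err}>\rho$ is rejected with probability at least $\alpha+\gamma$, where $\rho\ge0$. Then $\mathbb E\,\mathrm{Rob}(g;D)\le\rho+\delta$.*

We next show that all three sample sizes are optimal.

**Theorem 5.** *For every $\delta\in(0,1/2)$, there is a constant $C$ such that the following holds in the setting of Section 4. Let $L\ge0$, $\min(n,m)\ge C(L+1)$, and $d\ge C\log_2(nm)$.*

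*(a) There are a classifier $f$, a level-$\delta$ permutation test, and a family of binary tasks such that $f$ has no clean errors and $u_L\le\delta$ on every task. Yet every learner using $N\le nmd/(C(L+1))$ examples has $\mathbb E\,\mathrm{Rob}\ge1/2-\delta$ on some task.*

*(b) The same holds with $u_{\rm full}$ in place of $u_L$, for $N\le(n+m)/C$.*

By Tramèr's reduction, these lower bounds also apply to white-box per-example detectors. They persist when the learner only has to resist radius $1$ and the test resists radius $127$.

We now turn to computation. Inputs are bit strings, and attacks are independent attacks computed by randomized circuits. Circuit size counts input wires as well as gates. An attack *with decoys* may output any $y$, but it *succeeds* only if $\mathrm{dist}(x,y)\le\epsilon$ and $f(y)\ne c$. A per-example detector is a set $G\subseteq\mathcal X$ of accepted inputs, with
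$$\mathrm{risk}(G,A)=P(\mathcal X\setminus G)+\Pr[A\text{ succeeds and }y\in G].$$

**Theorem 6.** *Suppose that a level-$\alpha$ test $\varphi$ and the success condition have circuits of size $s_0$. For $\gamma,\delta\in(0,1)$, there is $p=\mathrm{poly}(s_0,1/\gamma,1/\delta)$ such that the following holds for all $D$, $\rho\ge0$ and $s\ge1$.*

*Suppose that $\varphi$ rejects, with probability at least $\alpha+\gamma$, every attack with decoys that has size at most $ps$ and success rate above $\rho$. Then some $G$ with a deterministic circuit of size at most $p$ satisfies $\mathrm{risk}(G,A)\le\rho+\delta$ for every attack $A$ of size at most $s$.*

*Conversely, any $G$ gives a level-$\alpha$ test with $n=m=O(\delta^{-2}\log(2/\alpha))$ that evaluates $G$ once per example. This test has power at least $1-\alpha$ against every $A$ with $\mathrm{risk}(G,A)\le\rho$ and success rate above $\rho+\delta$.*

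The size of $G$ does not depend on $s$, so one polynomial-size detector resists much larger attackers. The forward direction needs the decoys.

**Proposition 7.** *Assume that there are functions that are one-way against polynomial-size circuits. Then there are a task and an efficient $f$ with the following properties. For all constants $\rho,\alpha>0$, a level-$\alpha$ test with constant $n$ and $m$ has power at least $1-\alpha$, in sufficiently large dimension, against every polynomial-size attack without decoys whose success rate exceeds $\rho$. Yet one efficient attack without decoys forces $\mathrm{risk}(G,A)\ge1/2-o(1)$ for every $G$.*

## 6 Conclusion

Testing a window does not escape the barrier of robust classification, because any test that withstands adaptive attacks yields a robust classifier. It can, however, make $n+m$ examples do the work of $nmd$. This gain shrinks in proportion to the information leaked about the reference set. Evaluations of SAD should therefore state how much the attacker can learn about that set.

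## References

[1] F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. ICML, 2022.

[2] K. Grosse, P. Manoharan, N. Papernot, M. Backes, P. McDaniel. On the (statistical) detection of adversarial examples. arXiv:1702.06280.

[3] R. Gao et al. Maximum mean discrepancy test is aware of adversarial attacks. ICML, 2021.

[4] Z. Zhou, X. Tian, J. Zhang, Z. Ye, Y. Guo, D. Zhang, L. Peng, F. Liu. USAD: Uncertainty-aware statistical adversarial detection. arXiv:2606.27832.

[5] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[6] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

[7] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[8] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

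[9] R. Freivalds. Probabilistic machines can use less running time. IFIP Congress, 1977.

[10] N. Carlini, D. Wagner. Adversarial examples are not easily detected: Bypassing ten detection methods. AISec, 2017.

[11] G. Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166.

[12] O. Montasser, S. Hanneke, N. Srebro. Transductive robust learning guarantees. AISTATS, 2022.

[13] N. Palumbo et al. Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. ICML, 2024.

[14] A. R. Klivans, S. Patel, K. Stavropoulos, A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005.

[15] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[16] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

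[17] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Transactions on Information Theory, 2010.

[18] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.

[19] B. Barak, R. Shaltiel, A. Wigderson. Computational analogues of entropy. RANDOM, 2003.

[20] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. ALT, 2020.

[21] D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. Random Structures & Algorithms, 1998.

## A Scope and Limitations

**Scope.** Theorem 3 assumes nothing about the test statistic or the data distribution. If $f$ or $\varphi$ was trained on separate data, the theorem applies conditionally on that training, and $N$ counts additional examples. Our results are compatible with the consistency theorems of [4], which fix the alternative before the window grows.

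**Limitations.** As in [1], the robust classifier is not computationally efficient. The reduction in Theorem 6 is non-uniform. The tasks in Theorem 5 are synthetic, so they do not show that the gain occurs on natural images. We do not optimize the dependence on $\delta$ or the factor two in Theorem 3(b). The rate for leakage between $\min(n,m)$ bits and full exposure remains open.

## B Related Works

**Adversarial Detection.** The closest result is Tramèr's reduction for single examples [1]. Carlini and Wagner [10] defeat particular statistical detectors empirically, and Smirnov [11] studies when perturbations of Gaussian samples can be detected. Transductive robust learners [12, 13] also use a batch of queries, but they decide on each query and their guarantees concern VC classes.

**Batch versus Per-example Decisions.** Klivans et al. [14] convert batch rejection into per-example abstention under covariate shift. Their reduction runs the batch learner on truncations of the training distribution, uses samples from a fixed test distribution, and loses a constant factor. Theorem 6 needs one clean distribution, lets the attacker move after the detector, and loses only $\delta$. Product trade-offs between two sample sizes appear for specific distribution classes in [15].

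**Techniques.** Blanc and Valiant [16] compare adaptive and oblivious data corruption by a conditioning argument related to Lemma 2, with overhead polynomial in the sample size and $\log|\mathcal X|$. The proof of Theorem 3(b) uses channel simulation by rejection sampling [17], and that of Theorem 3(c) uses a Gibbs-sampling sweep. Theorem 6 combines a hybrid argument with the minimax method of [18, 19]. Proposition 7 is in the spirit of [20].

## C Proofs of Theoretical Analysis

We begin with a standard minimax fact.

**Lemma 8.** *Let $\beta(D)$ be a real function. Suppose that, for every finitely supported prior $\pi$, some deterministic $N$-sample learner has $\mathbb E_\pi\mathbb E\,\mathrm{Rob}(g;D)\le\mathbb E_\pi\beta(D)$. Then one randomized $N$-sample learner has $\mathbb E\,\mathrm{Rob}(g;D)\le\beta(D)$ for all $D$.*

*Proof.* There are finitely many deterministic learners. Associate with $D$ the vector of their values of $\mathbb E\,\mathrm{Rob}-\beta(D)$. The convex hull of these vectors misses the open positive orthant. A separating hyperplane therefore gives nonnegative weights, not all zero, whose inner product with each vector is at most zero. Normalize the weights to a distribution over learners. ∎

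### C.1 Detailed Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Consider symmetric weights $\omega\ge0$ on conflicting pairs such that $\sum_{z'}\omega(z,z')\le\mu(z)$ for all $z$. Choose such weights with maximum total. Let $M_\mu$ move $z$ to $z'$ with probability $\omega(z,z')/\mu(z)$ and otherwise fix $z$. Points of mass zero are fixed. The law of $(z,z')$ is symmetric because $\omega$ is.

Let $J$ be the set of examples that $f$ classifies correctly and whose constraint is strict. No two of them conflict, since otherwise their weight could be increased. Let $g_\mu(\tilde x)$ be the label of any member of $J$ within distance $\epsilon/2$ of $\tilde x$, and let it be arbitrary if there is none. By the triangle inequality, all such members have the same label. Hence $g_\mu$ is robustly correct on $J$.

An example of positive mass outside $J$ is either misclassified by $f$ and fixed, or is always moved to a conflicting example. In both cases $f(x')\ne c$. ∎

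*Proof of Lemma 2.* Let $h_i\in[0,h]$ be the conditional entropy of example $i+1$ given the first $i$. By exchangeability, $h_i$ is nonincreasing. Consider the $\lfloor h/\Delta\rfloor+1$ values $t=0,\ n+m,\ 2(n+m),\dots$. Their drops $h_t-h_{t+n+m}$ sum to at most $h$, so one of them is at most $\Delta$.

For this $t$, the expected divergence equals $|U|h_t-\mathrm{Ent}(U\mid S,V)$. The chain rule gives $\mathrm{Ent}(U\mid S,V)\ge|U|h_{t+n+m}$, which proves the second inequality. The first follows from $\mathrm{Ent}(U\mid S)\le|U|h_t$. ∎

### C.2 Detailed Proofs of Theorem 3

By Lemma 8, it suffices to prove each bound on average over a fixed, finitely supported prior $\pi$. All probabilities below include the draw $D\sim\pi$. On a sample $S$, the learner outputs $g_{\mu_S}$. Since $\mathrm{Rob}$ is linear in the distribution, its average risk is
$$r=\mathbb E\,\mathrm{Rob}(g_{\mu_S};D)=\mathbb E\,\mathrm{Rob}(g_{\mu_S};\mu_S).$$
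By Lemma 1, if $z$ has conditional law $\mu_S$ given $S$, and $z'\sim M_{\mu_S}(z,\cdot)$, then
$$\Pr[f(x')\ne c]\ge r.\tag{1}$$
We also use
$$\mathbb E[\varphi\cdot\mathrm{Err}]\ge\mathbb E\,\mathrm{Err}-\Pr[\text{alarm}].\tag{2}$$

Write $W$ for the clean labeled window, $R$ for the labeled reference set, and $k=\min(n,m)$. Note that $k(n+m)\le2nm$. An attacker knows $D$, so it can draw its own $S$. It can also attach labels to $X$ by sampling from $D(c\mid x)$, including inside a leakage function. We may therefore treat access to $X$ as access to $R$.

**Part (a).** Apply Lemma 2 with $\Delta=\delta^2/(2k)$, so that $|S|\le4nmh/\delta^2$. The attacker applies $M_{\mu_S}$ independently to each member of $W$. Given $(D,S)$, this is an independent attack. By (1), $\mathbb E\,\mathrm{Err}\ge r$.

A prime on a sample will denote the result of applying this kernel to each of its members. Let $(U,V)=(W,R)$ if $m\le n$, and $(U,V)=(R,W)$ otherwise. Given $S$, draw $\tilde U\sim\mu_S^k$ independently of $V$. Pinsker's inequality gives
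$$\mathrm{TV}\big((S,V,U),(S,V,\tilde U)\big)\le\sqrt{k\Delta/2}=\delta/2 .$$
The kernel preserves $\mu_S$, so $(S,V,\tilde U')$ has the same law as $(S,V,\tilde U)$. By data processing and the triangle inequality,
$$\mathrm{TV}\big((S,V,U),(S,V,U')\big)\le\delta .$$

The test receives the inputs of $(R,W')$. If $m\le n$, this pair is within $\delta$ of $(R,W)$. If $n<m$, it is within $\delta$ of $(R',W')$. Given $(D,S)$, either comparison pair consists of $n+m$ i.i.d. examples from one distribution. The test has level $\alpha$ for every distribution, so $\Pr[\text{alarm}]\le\alpha+\delta$. Now (2) gives $\mathbb E_\pi u_{\rm ind}\ge r-\alpha-\delta$.

**Part (b).** Apply Lemma 2 with $\Delta=\delta L/(16k)\le\delta/16$, so that $|S|\le32nmh/(\delta L)$. We first build an ideal attack that sees $R$, and then simulate it with $L$ bits.

*The ideal attack.* For each $j$, draw $z_j'\sim M_{\mu_S}(z_j,\cdot)$ and a uniform bit $\sigma_j$. Form an ordered pair $e_j$ with $z_j$ in position $\sigma_j$ and $z_j'$ in the other position. Thus $\sigma$ selects $W$ from $e=(e_1,\dots,e_m)$. Define
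$$p=\mathrm{law}(\sigma\mid S,R,e),\qquad q=\mathrm{law}(\sigma\mid S,e).$$
The attack draws a fresh $\sigma^*\sim p$ and submits the inputs selected by $\sigma^*$. Each is within $\epsilon$ of its original. The tuples $(R,e,\sigma^*)$ and $(R,e,\sigma)$ have the same law, so $\Pr[\text{alarm}]\le\alpha$.

*Its error rate.* Suppose that $W$ had law $\mu_S^m$ given $(S,R)$. The symmetry in Lemma 1 would then make $\sigma$ uniform given $(S,R,e)$. Hence Lemma 2 with $U=W$, data processing and the chain rule give $\mathbb E\,\mathrm{KL}(p\|\mathrm{Unif})\le m\Delta$. Write $p_j=p(\sigma_j=1)$. Subadditivity of entropy and Pinsker's inequality yield
$$\sum_j\mathbb E\big[2(p_j-\tfrac12)^2\big]\le m\Delta .$$
Given $(S,R,e)$, the vectors $\sigma$ and $\sigma^*$ are i.i.d. So $\sigma_j^*\ne\sigma_j$ with conditional probability $\frac12-2(p_j-\frac12)^2$.

Call $e_j$ *harmful* if $f(x_j')\ne c_j$. This happens exactly when its two entries differ, or coincide and are misclassified. It is therefore determined by $e_j$, and by (1) it has probability at least $r$. If $e_j$ is harmful and $\sigma^*_j\ne\sigma_j$, query $j$ is misclassified. Thus $\mathbb E\,\mathrm{Err}\ge r/2-\Delta$.

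*Simulation with $L$ bits.* Applying Lemma 2 to the smaller of $R$ and $W$ gives
$$\mathbb E\,\mathrm{KL}(p\|q)=I(\sigma;R\mid S,e)\le I(W;R\mid S)\le k\Delta=\delta L/16 .$$
Let $B=2^{L/2}$. The attacker draws $2^L$ independent candidates from $q$, which does not require $R$. Its leakage function accepts a candidate $\tau$ with probability $\min\{1,p(\tau)/(Bq(\tau))\}$, using coins drawn in advance. It returns the index of the first accepted candidate, or the first index if none is accepted. The attacker uses that candidate as $\sigma^*$.

Put $\theta=\sum_\tau\min\{p(\tau),Bq(\tau)\}$. Some candidate is accepted with probability at least $1-\exp(-\theta B)$. In that case the output has law $\min\{p,Bq\}/\theta$. So the total variation distance of the output from $p$ is at most
$$1-\theta\big(1-\exp(-\theta B)\big)\le p\{p>Bq\}+1/B .$$
Since $\mathbb E_p[(\ln(p/q))_+]\le\mathrm{KL}(p\|q)+1$ and $\ln B\ge L/3$, Markov's inequality bounds the first term by $3(\mathrm{KL}(p\|q)+1)/L$. Also $1/B\le2/L$. The expected distance is thus at most $3\delta/16+5/L\le7\delta/16$.

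The quantity $\varphi\cdot\mathrm{Err}$ lies in $[0,1]$. Applying (2) to the ideal attack and subtracting the simulation error gives
$$\mathbb E_\pi u_L\ge r/2-\Delta-\alpha-7\delta/16\ge r/2-\alpha-\delta/2 .$$

**Part (c).** Take $|S|=n+m-1$, and let $\nu$ be the law of $(R,W)$. The attacker updates the window positions $j=1,\dots,m$ in order. At step $j$, let $T$ be the other $n+m-1$ *current* labeled examples. It replaces $z_j$ by a draw from $M_{\mu_T}(z_j,\cdot)$.

Under $\nu$, the conditional law of this entry given $T$ is $\mu_T$, which the kernel preserves. By induction, the state has law $\nu$ after every step. Hence $\Pr[\text{alarm}]\le\alpha$.

Each position is updated once, so it moves by at most $\epsilon$. Just before step $j$, position $j$ holds its original example and the state has law $\nu$. So (1) applies with $T$ in place of $S$, and $\mathbb E\,\mathrm{Err}\ge r$. Now (2) gives $\mathbb E_\pi u_{\rm full}\ge r-\alpha$. ∎

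### C.3 Detailed Proofs of Corollary 4

Run $\varphi$ on $\lceil2\gamma^{-2}\ln(3/\delta)\rceil$ disjoint reference–window blocks. Reject if the fraction of alarms exceeds $\alpha+\gamma/2$. By Hoeffding's inequality, the new test has level $\delta/3$. For the same reason, it accepts an independent attack with $\mathbb E\,\mathrm{Err}>\rho$ with probability at most $\delta/3$. Hence $u_{\rm ind}\le\rho+\delta/3$. Apply Theorem 3(a) with $\delta/3$. ∎

### C.4 Detailed Proofs of Theorem 5

We use the tasks $D_H$ of Section 4, and first show that they are hard to learn.

**Lemma 9.** *Every $N$-sample learner has, for some $H$,*
$$\mathbb E\,\mathrm{Rob}(g;D_H)\ge\tfrac12-\frac{N}{K\ell}-2^{1-\ell/2}.$$

*Proof.* Draw the matrices uniformly and independently. Take a fresh example $(b,a,v,v',w)$, and let $\tilde x$ be its input with all fragile pixels set to zero. This is a perturbation of size at most $1$.

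By Markov's inequality, bucket $b$ contains more than $\ell/2$ training examples with probability at most $2N/(K\ell)$. Suppose it does not, and let $a_i,v_i$ be their vectors. Then $a\in\mathrm{span}\{a_i\}$ with probability at most $2^{-\ell/2}$. Also, $(1,0,\dots,0)\in\mathrm{span}(\{v_i\}\cup\{v\})$ with probability at most $2^{1-\ell/2}$.

If neither event occurs, choose $\xi$ orthogonal to $v$ and to all $v_i$, with first coordinate $1$. Choose $\chi$ orthogonal to all $a_i$, with $\chi^\top a=1$. The involution $H_b\mapsto H_b+\xi\chi^\top$ preserves the law of $H$, the labeled training set, and $\tilde x$. It flips the label of the fresh example. So $g(\tilde x)$ is wrong with conditional probability $1/2$. Averaging over $H$ proves the claim. ∎

Set $\eta=\delta/5$. Both tests below reject when the exact permutation $p$-value of a statistic $T$ is at most $\delta$, with large values of $T$ significant. They therefore have level $\delta$ for every distribution.

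**Part (a).** Take $\ell=\lfloor d/5\rfloor$ and $K=\lfloor nm/(C_1(L+1))\rfloor$. We choose $C_1$ large in terms of $\delta$, and then $C$ large in terms of both. Put $\lambda=nm/K\ge C_1(L+1)$. The hypotheses ensure that the examples fit in $d$ pixels and that $K\ge\max\{32n,m/\eta^2\}$. Since $K\ell\ge nmd/(20C_1(L+1))$, Lemma 9 gives the learning bound.

*The statistic.* If a bucket contains exactly two pooled examples $i$ and $j$, give $i$ the score
$$\mathbf 1[i\text{ refutes }j]-\mathbf 1[j\text{ refutes }i].$$
All other scores are zero. Let $T$ be the total score of the reference set.

The scores sum to zero. Under a uniformly random split, $T$ therefore has mean zero and variance
$$\frac{nm}{(n+m)(n+m-1)}\sum_i\mathrm{score}_i^2 .$$
The sum is at most the number of ordered pairs of distinct examples sharing a bucket. No attack changes this number, and its mean is $(n+m)(n+m-1)/K$. So, except with probability $\eta$, the variance is at most $\lambda/\eta$. In that case Chebyshev's inequality shows that $T\ge\eta\lambda/16$ gives a $p$-value at most $256/(\eta^3\lambda)\le\delta$, and the test rejects.

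*Power against a fixed window.* The expected number of queries sharing a bucket with another query is at most $m^2/K\le\eta^2m$. Except with probability $\eta$, there are at most $\eta m$ of them.

Fix such a clean window, and fix an attacked version of it with $\mathrm{Err}\ge2\eta$. Call a bucket *marked* if it contains exactly one query and that query is misclassified. There are $m'\ge\eta m$ marked buckets. Put $\zeta=m'n/K\ge\eta\lambda$.

Now draw the reference set. Let $N_1$ count the marked buckets containing a reference example that refutes the query. Let $N_2$ count those containing at least two reference examples. Reference examples are never refuted, so their scores are nonnegative, and $T\ge N_1-N_2$.

A reference example falls in a given marked bucket and refutes its query with probability $1/(2K)$. Thus
$$\mathbb EN_1\ge m'\big(1-e^{-n/(2K)}\big)\ge\zeta/4,\qquad \mathbb EN_2\le\frac{m'n^2}{2K^2}\le\zeta/64 .$$
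We use the following fact from [21]. When balls are thrown independently into cells, nondecreasing indicators of disjoint groups of cell counts are negatively associated, and their sum obeys the usual Chernoff bounds. Splitting each marked bucket into a refuting and a non-refuting cell, we get
$$\Pr[N_1\le\zeta/8]\le e^{-\zeta/32},\qquad\Pr[N_2\ge\zeta/16]\le(e/4)^{\zeta/16}.$$
Hence $\Pr[T<\eta\lambda/16]\le2e^{-\eta\lambda/50}$.

*Leakage.* Given the clean window and the attacker's coins, there is a list of at most $2^L$ possible attacked windows, one for each leakage value. This list does not depend on $X$. A union bound over its members with $\mathrm{Err}\ge2\eta$ gives failure probability at most $2^{L+1}e^{-\eta\lambda/50}\le\eta$. Outside three events of total probability at most $3\eta$, acceptance therefore implies $\mathrm{Err}<2\eta$. So $u_L\le5\eta=\delta$.

**Part (b).** Take $\ell=\lceil2\log_2(1/\eta)\rceil$ and $K=\lfloor(n+m)/(8\ell)\rfloor$. For large $C$, the examples fit in $d$ pixels, and Lemma 9 gives the learning bound. Let $T$ be the number of queries refuted by some pooled example.

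Call a query *covered* if the vectors $v$ of the other pooled examples in its bucket span $\mathbb F_2^\ell$. No attack changes this property, and a covered query is refuted whenever it is misclassified. A union bound over nonzero vectors shows that a query is uncovered with probability at most
$$2^\ell e^{-(n+m-1)/(2K)}\le2^\ell e^{-2\ell}\le\eta^2 .$$
Except with probability $\eta$, at most $\eta m$ queries are uncovered.

In that case, $\mathrm{Err}\ge2\eta$ implies that at least $\eta m$ examples are refuted, all of them queries. A random split attains this value of $T$ only by placing all of them in the window. The $p$-value is thus at most
$$\Big(\frac m{n+m}\Big)^{\eta m}\le e^{-\eta nm/(n+m)}\le\delta .$$
Hence $u_{\rm full}\le3\eta\le\delta$. ∎

### C.5 Detailed Proofs of Theorem 6

Write $Q_A$ for the output law of an attack $A$, and $\mathrm{succ}(A)$ for its success rate. Let $\mathcal F$ contain the zero function and every function $\mathcal X\to\{0,1\}$ obtained from the alarm circuit by fixing the reference set, the coins, and all but one query. Then $m$, $\log|\mathcal X|$ and $\log|\mathcal F|$ are all $O(s_0)$. Put $\Lambda=m/\gamma$ and, for $F\in\mathcal F$,
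$$\Pi(A,F)=\Lambda\big(\mathbb E_{Q_A}F-\mathbb E_PF\big)-\mathrm{succ}(A).$$

**One Score for All Attacks.** Every attack of size at most $ps$ satisfies $\max_F\Pi(A,F)\ge-\rho$. If $\mathrm{succ}(A)\le\rho$, take $F=0$. Otherwise, replace clean queries by attacked ones, one at a time. Some replacement raises the alarm probability by at least $\gamma/m$. Fixing the other inputs gives an $F$ with $\Pi(A,F)\ge1-\mathrm{succ}(A)\ge0$.

Let $s_1=s\cdot\mathrm{poly}(s_0,1/\gamma,1/\delta)$ be large enough for the combined attack built below. Take any distribution over attacks of size at most $s_1$. By Hoeffding's inequality and a union bound, some uniform mixture of $O(\Lambda^2s_0/\delta^2)$ of these attacks matches all its payoffs within $\delta/4$. We take this number to be a power of two, and take $p$ large enough that the mixture has size at most $ps$.

The minimax theorem now gives a distribution over $\mathcal F$ with $\mathbb E_F\Pi(A,F)\ge-\rho-\delta/4$ for all $A$ of size at most $s_1$. Sampling $O(\Lambda^2s_0/\delta^2)$ functions from it gives a scaled average $\psi$ that is within $\delta/8$ of $\Lambda\mathbb E_FF$ at every point. The circuit size of $\psi$ does not depend on $s_1$. For every $A$ of size at most $s_1$,
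$$\mathrm{succ}(A)-\mathbb E_{Q_A}\psi+\mathbb E_P\psi\le\rho+\delta/2.\tag{3}$$
Subtract a constant from $\psi$ so that $\min\psi=\psi(y^*)=0$. This preserves (3).

**Choosing a Threshold.** Let $J=\lceil2/\delta\rceil$ and $G_j=\{\psi<j/J\}$ for $j=1,\dots,J$. Suppose that, for every $j$, some attack $A_j$ of size at most $s$ has $\mathrm{risk}(G_j,A_j)>\rho+\delta$.

Let $A$ run all the $A_j$. Among their successful outputs with $\psi<1$, it returns one of least score. If there is none, it returns the decoy $y^*$. This attack has size at most $s_1$.

Let $y$ be the output of $A$. If it is one of the successful outputs, then $A_j$ can succeed inside $G_j$ only when $j/J>\psi(y)$. If it is the decoy, then no $A_j$ succeeds inside $G_j$. In both cases, the fraction of $j$ for which $A_j$ succeeds inside $G_j$ is at most
$$\mathbf 1[A\text{ succeeds}]-\psi(y)+1/J .$$
Also $\frac1J\sum_jP(\psi\ge j/J)\le\mathbb E_P\psi$. Averaging the risks and using (3) gives $\rho+\delta<\rho+\delta/2+1/J$, a contradiction. So some $G_j$ is the required detector.

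**Converse.** Every attack satisfies
$$\mathrm{succ}(A)\le\mathrm{risk}(G,A)+Q_A(\mathcal X\setminus G)-P(\mathcal X\setminus G).$$
Under the stated conditions, $A$ raises the probability of falling outside $G$ by more than $\delta$. Reject when the fraction of such points in $Y$ exceeds that in $X$ by more than $\delta/2$. Hoeffding's inequality gives the level and the power. ∎

### C.6 Detailed Proofs of Proposition 7

Let $F$ be one-way, and use the pixel encoding of Section 4. Draw $w\in\{0,1\}^\ell$ and a label $c\in\{0,1\}$ uniformly. Store $F(w)$ in protected pixels. In the fragile pixels, store $w$ if $c=1$ and $0^\ell$ if $c=0$. Let $f$ output $1$ exactly when the fragile string is a preimage of the protected string. The clean error is negligible.

An attack without decoys that succeeds on class $0$ inverts $F$. For polynomial-size attacks, this has negligible probability. An attack with success rate above $\rho$ therefore lowers the probability of the prediction $1$ by at least $\rho-o(1)$. By Hoeffding's inequality, comparing the frequencies of this prediction in $X$ and $Y$ gives the required test, with $n=m=O(\rho^{-2}\log(2/\alpha))$.

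Now let $A$ set all fragile pixels to zero. It maps class $1$ exactly onto the law $P_0$ of class $0$. Hence, for every $G$,
$$\mathrm{risk}(G,A)\ge\tfrac12P_0(\mathcal X\setminus G)+\tfrac12P_0(G)-o(1)=\tfrac12-o(1).\qquad∎$$
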